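# NONLINEAR LIMIT LAWS AND EXACT RATES FOR *M*-TYPE SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing splines of any order $m$ are studied for convex, possibly nonsmooth losses. The errors are i.i.d., the scores have finite variance, and the knots follow a positive continuous density. The expected score may vanish at the origin like any positive power $\alpha$, so that its derivative there can be zero, infinite or undefined. Under conditions that control the bias, the rescaled error near an interior point converges in law to the solution of a differential equation of order $2m$ driven by white noise. This equation is in general nonlinear. When it is linear, pointwise asymptotic normality follows for smoothing parameters down to the least squares limit $n\lambda^{1/2m}\to\infty$. The average squared error is expanded, with the exact constant in its variance term, when the scores have $4m+1$ moments (and, if $\alpha<1$, the regression function has a bounded $m$th derivative). For $\alpha\ge1$ fewer moments suffice above an explicit threshold on $\lambda$, and for $\alpha=1$ this threshold is sharp. The main tool is a deterministic local energy inequality.

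*AMS subject classifications.* Primary 62G08; secondary 62G20, 62G35, 41A15.

*Key words and phrases.* Smoothing splines, robust estimation, quantile regression, nonregular asymptotics.

## 1. Introduction

A function $\theta$ in the Sobolev space $W_2^m=W_2^m[0,1]$, $m\ge1$, is to be estimated from

$$z_i=\theta(t_i)+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

where the knots $0\le t_1<\dots<t_n\le1$ are known and the errors are i.i.d. Given a convex function $\rho$ and $\lambda>0$, an *M*-type smoothing spline (Huber, 1979) is a minimizer $\hat\theta$ over $\xi\in W_2^m$ of

$$\frac1n\sum_{i=1}^n\rho(z_i-\xi(t_i))+\lambda\int_0^1\{\xi^{(m)}\}^2 .\tag{1.2}$$

Write $\psi$ for the derivative, or a subgradient, of $\rho$, and put $d_n^2(\xi_1,\xi_2)=n^{-1}\sum\{\xi_1(t_i)-\xi_2(t_i)\}^2$. The main theorem of Cox (1983, Theorem 5.1) is the bound

$$d_n^2(\hat\theta,\theta)=O_p(\lambda)+O_p(n^{-1}\lambda^{-1/2m}).\tag{1.3}$$

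He proved it for $m=2$, smooth $\psi$ and asymptotically uniform knots, under a condition that forces $n\lambda^{5/4m}\to\infty$. His method was to compare $\hat\theta$ with a least squares spline fitted to pseudo data. For least squares itself, with equispaced knots, $n\lambda^{1/2m}\to\infty$ is enough (Craven and Wahba, 1979).

Cunningham, Eubank and Hsing (1991) and Oh, Nychka and Lee (2007) developed this linearization further. Rates for nonsmooth losses are due to van de Geer (2002) and Eggermont and LaRiccia (2009). Kalogridis (2020) obtained (1.3) for general $m$ and a large class of convex losses, under conditions that include $n\lambda^{1/m}\to\infty$, and Kalogridis (2026) gives rates in general reproducing kernel Hilbert spaces. Bahadur representations were found by Shang (2010) and Shang and Cheng (2013). The latter deduce pointwise normality for three times differentiable likelihood criteria, again under conditions that include $n\lambda^{1/m}\to\infty$.

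In one form or another, these results require the expected score $\Psi(y)=-E\psi(\varepsilon-y)$ to be of exact order $y$ near $0$. We assume instead that

$$\Psi(y)\sim c_+y^\alpha,\qquad -\Psi(-y)\sim c_-y^\alpha\qquad(y\downarrow0)\tag{1.4}$$

for arbitrary positive $\alpha,c_+,c_-$. The case $\alpha=1$, $c_+=c_-$ will be called *regular*. For the $\tau$th quantile loss, $\Psi(y)=P(\varepsilon<y)-\tau$. Thus $\alpha>1$ allows the error density a zero at the quantile, $\alpha<1$ a pole, and $\alpha=1$ with $c_+\ne c_-$ a jump. Such conditions are classical for sample quantiles (Smirnov, 1952) and linear $L_1$ regression (Knight, 1998). Steinwart and Christmann (2011) used related ones to bound the risk of kernel quantile regression. We know of no limit distribution or exact error constant for smoothing splines outside the regular case.

To describe our results, suppose that the scores have mean zero and finite variance, with $\sigma^2=E\psi(\varepsilon)^2$, and that the knots follow a positive continuous density $w$ on the scale of the bandwidth. (The precise conditions are Assumptions 1 to 3 below.) Let $g(y)=c_+y^\alpha$ for $y\ge0$ and $g(y)=-c_-|y|^\alpha$ for $y<0$, and put

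$$v=\{n(2\lambda)^{1/2m}\}^{-2m/(4m\alpha+1-\alpha)}.\tag{1.5}$$

Assume that $n\lambda^{1/2m}\to\infty$, that $\lambda/v^\alpha$ has a finite limit, and that $\theta$ has $2m$ continuous derivatives near $t\in(0,1)$. Theorem 4.2 shows that, with $h=(2\lambda v^{1-\alpha})^{1/2m}$, the process $x\mapsto(\hat\theta-\theta)(t+hx)/v$ converges in law to a stationary process $U$. The limit is the only solution, in a class of functions of polynomial growth, of

$$(-1)^mU^{(2m)}+w(t)g(U)=\beta+\sigma w(t)^{1/2}W',\tag{1.6}$$

where $W'$ is white noise on the line and $\beta$ is a bias constant. In the regular case (1.6) is linear. We then obtain Cox's linearization at the point $t$, and asymptotic normality, for nonsmooth losses and with no lower bound on $\lambda$ beyond the one for least squares.

The improvement of (1.3) is Corollary 5.3. Let $\lambda\to0$ and $n\lambda^{1/2m}\to\infty$, and let $\theta\in W_2^m$, with $\theta^{(m)}$ bounded if $\alpha<1$. If the scores have $4m+1$ moments, as they do for Huber's loss and the quantile loss, then

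$$d_n^2(\hat\theta,\theta)=\{\Lambda+o_p(1)\}v^2+o_p(\lambda^{2/(1+\alpha)}),\tag{1.7}$$

where the constant $\Lambda$ is determined by (1.6). For $\alpha\ge1$, any number $q\ge2$ of moments suffices if the bandwidth exceeds an explicit threshold depending on $q$. Theorem 5.4 shows that this threshold cannot be lowered in the regular case. Cox's Theorem 5.1 is contained in the case $\alpha=1$, $q=2$. Derivatives are treated in Section 6.

The proofs rest on Theorem 3.1, a deterministic bound for the error at a point in terms of partial sums of scores near that point. Bounds of this kind are known for total variation denoising (Zhang and Chatterjee, 2022; Ghoshal and Chatterjee, 2026). Our proof borrows the cutoff energy estimates of elliptic regularity theory (Giaquinta, 1983) and iterates them from large scales to small, as in stochastic homogenization (Armstrong and Smart, 2016). The uniqueness argument for (1.6) is in the spirit of Brezis (1984) and Bernis (1989).

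We do not consider estimated scale, data-driven $\lambda$, dependent errors, or limit laws at the endpoints. Nor do we claim that the nonregular rates are minimax.

## 2. Definitions and basic results

Throughout, $\rho$ is finite and convex on $\mathbb R$, and $\psi(x)$ is a fixed element of the subdifferential $\partial\rho(x)$. The knots and $\lambda$ depend on $n$, while $\theta$, $\rho$ and the error law do not. For an interval $J$, let $|J|$ be its length and $\#J$ the number of knots in it. Put

$$I(t,r)=[0,1]\cap[t-r,t+r],\qquad e=\hat\theta-\theta .$$

The letters $C$ and $c$ denote positive constants that may change from line to line.

**ASSUMPTION 1.** $E\psi(\varepsilon)=0$ and (1.4) holds. For some $\eta>0$, the variable $V=|\psi(\varepsilon+\eta)|+|\psi(\varepsilon-\eta)|$ satisfies $EV^2<\infty$.

Under this assumption $\psi$ takes both signs, so $\rho(x)\to\infty$ as $|x|\to\infty$, and (1.2) has a minimizer when $n\ge m$. Our results hold for any measurable choice of minimizer. Define

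$$A_i(y)=\psi(\varepsilon_i)-\psi(\varepsilon_i-y),$$

and let $V_i$ be the value of $V$ at $\varepsilon_i$. The function $A_i$ is nondecreasing and vanishes at $0$. For $|y|\le\eta$ we have $EA_i(y)=\Psi(y)$, $|A_i(y)|\le V_i$ and $|\psi(\varepsilon_i)|\le V_i$.

**PROPOSITION 2.1.** *There are numbers $\hat A_i$ such that, for all $\phi\in W_2^m$,*

$$2n\lambda\int_0^1(e^{(m)}+\theta^{(m)})\phi^{(m)}+\sum_i\hat A_i\phi(t_i)=\sum_i\psi(\varepsilon_i)\phi(t_i),\tag{2.1}$$

*and, for all real $y$,*

$$\hat A_i\ge A_i(y)\ \text{ if } e(t_i)>y,\qquad \hat A_i\le A_i(y)\ \text{ if } e(t_i)<y.\tag{2.2}$$

*In particular $\hat A_ie(t_i)\ge0$.*

**PROOF.** The subdifferential of (1.2) at $\hat\theta$ contains $0$. Hence there are $\hat\psi_i\in\partial\rho(\varepsilon_i-e(t_i))$ with $2n\lambda\int\hat\theta^{(m)}\phi^{(m)}=\sum\hat\psi_i\phi(t_i)$ for all $\phi$. Put $\hat A_i=\psi(\varepsilon_i)-\hat\psi_i$ and use the monotonicity of $\partial\rho$. □

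The error will be measured in a unit $a=a_n>0$, which determines a bandwidth $h$ and three further quantities:

$$h=(2\lambda a^{1-\alpha})^{1/2m},\qquad N=nh,\qquad b=Na^\alpha,\qquad \nu_n=N^{1/2}/b.\tag{2.3}$$

**ASSUMPTION 2.** $a\to0$, $h\to0$ and $\nu_n\to\nu\in[0,\infty)$.

It follows that $N\to\infty$ and $b\to\infty$. Note that $\nu_n=(v/a)^{(4m\alpha+1-\alpha)/4m}$, so the choice $a=v$ gives $\nu_n=1$.

**ASSUMPTION 3.** There is a positive continuous function $w$ on $[0,1]$ such that, for every $c>0$, the ratio $\#J/(n\int_Jw)$ tends to $1$ uniformly over intervals $J\subset[0,1]$ with $|J|\ge ch$.

This holds if the distribution function $F_n$ of the knots satisfies $\sup_t|F_n(t)-\int_0^tw|=o(h)$. For knots placed at the quantiles of $w$ it is therefore a consequence of $N\to\infty$. By Bernstein's inequality it also holds almost surely for i.i.d. knots with density $w$ when $N/\log n\to\infty$.

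## 3. Localization theorems

The first theorem involves no probability. It says that $e$ is small near $t$ if, in windows of all sizes around $t$, the noise and the roughness of $\theta$ are small compared with the restoring effect of the loss.

**THEOREM 3.1.** *There is a $\delta\in(0,\frac12)$, depending only on $m$, with the following property. Let $t\in[0,1]$, $0<s\le1$, and let $y,\Gamma>0$ satisfy*

$$2\lambda y\le\delta\Gamma s^{2m}.\tag{3.1}$$

*Let $\mathcal R=\{2^ks:k\ge0,\ 2^ks<2\}$. Suppose that for every $r\in\mathcal R$:*

*(i) $\sum_{t_i\in J}|A_i(\pm y)|\ge n\Gamma|J|$, for both signs and all intervals $J\subset I(t,r)$ with $|J|\ge\delta r$;*

*(ii) $|\sum_{t_i\in J}\psi(\varepsilon_i)|\le\delta n\Gamma r$ for all intervals $J\subset I(t,r)$;*

*(iii) $4\lambda^2\int_{I(t,r)}(\theta^{(m)}-P_r)^2\le\delta\Gamma^2r^{2m+1}$, where $P_r$ is a polynomial of degree less than $m$, required to be zero unless $[t-r,t+r]\subset[0,1]$.*

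*Then, for every $r\in\mathcal R$ and $0\le p<m$,*

$$\sup_{I(t,r)}|e^{(p)}|\le\frac{\Gamma r^{2m-p}}{2\lambda},\qquad \int_{I(t,r)}\{e^{(m)}\}^2\le\frac{\Gamma^2r^{2m+1}}{4\lambda^2}.\tag{3.2}$$

**PROOF.** Constants in this proof depend only on $m$. We take $\delta=\ell^{2m+2}$, where $\ell\le\frac12$ is small and will be fixed at the end.

For $r\in\mathcal R$, let $K=(I(t,r)-t)/r$. This is a subinterval of $[-1,1]$ of length at least $\frac12$. Put $x_i=(t_i-t)/r$, $\zeta=n\Gamma r$, and

$$u(x)=\frac{2\lambda\,e(t+rx)}{\Gamma r^{2m}},\qquad f(x)=\frac{2\lambda\,(\theta^{(m)}-P_r)(t+rx)}{\Gamma r^m}.$$

Write $\|\cdot\|$ for the norm of $L^2(K)$ and $\|\phi\|_m=\sum_{p\le m}\|\phi^{(p)}\|$. Sums are over $x_i\in K$. Equation (2.1) becomes

$$\int_K(u^{(m)}+f)\phi^{(m)}+\zeta^{-1}\sum\hat A_i\phi(x_i)=\zeta^{-1}\sum\psi(\varepsilon_i)\phi(x_i).\tag{3.3}$$

This is valid for $\phi=\chi u$ with $\chi\in C_c^\infty(-1,1)$, because $P_r$ contributes nothing after $m$ integrations by parts. For the largest $r\in\mathcal R$, where $I(t,r)=[0,1]$ and $P_r=0$, it is also valid for $\phi=u$. By (iii), and by (ii) with summation by parts,

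$$\|f\|\le\delta^{1/2},\qquad \Big|\zeta^{-1}\sum\psi(\varepsilon_i)\phi(x_i)\Big|\le C\delta\|\phi\|_m.\tag{3.4}$$

Define the energy

$$\mathcal E=\mathcal E(r)=\|u^{(m)}\|^2+\zeta^{-1}\sum\hat A_iu(x_i).$$

All its terms are nonnegative. If $K$ is replaced by $K\cap[-\frac12,\frac12]$ in this expression, the result is $2^{-2m-1}\mathcal E(r/2)$.

*The energy controls $u$.* Let $2m\delta\le l\le\frac12$. Cut $K$ into equal blocks of length between $l$ and $2l$, and cut each block into $2m-1$ equal closed parts. Each part $J$ has length at least $l/2m\ge\delta$.

Suppose that $\min_J|u|>\delta$. By continuity and (3.1), either $e>y$ throughout the corresponding interval, or $e<-y$ throughout it. Then (2.2) and (i) give $\mathcal E\ge|J|\min_J|u|$. So every part contains a point at which $|u|\le\delta+2m\mathcal E/l$.

Choosing such points in alternate parts, we get $m$ points in each block that are at least $l/2m$ apart. On the block, $u$ differs from a Taylor polynomial of degree $m-1$ by a function whose $p$th derivative is at most $Cl^{m-p-1/2}\mathcal E^{1/2}$, for $p<m$. Bounding that polynomial by Lagrange interpolation at the $m$ points yields

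$$\sup_K|u^{(p)}|\le Cl^{-p}\big(\delta+\mathcal E/l+l^{m-1/2}\mathcal E^{1/2}\big),\qquad 0\le p<m.\tag{3.5}$$

*The largest radius.* Take $\phi=u$ in (3.3) and $l=\frac12$ in (3.5). By (3.4),

$$\mathcal E\le\delta^{1/2}\mathcal E^{1/2}+C\delta(\delta+\mathcal E+\mathcal E^{1/2}).$$

If $\ell$ is small, this gives $\mathcal E\le C\delta\le\ell^{2m+1}$.

*Halving the radius.* Suppose that $\mathcal E(r)\le\ell^{2m+1}$. Then (3.5) with $l=\ell$ gives

$$\sup_K|u^{(p)}|\le C\ell^{2m-p}\le C\ell^{m+1}\quad(p<m),\qquad \|u^{(m)}\|\le\ell^{m+1/2}.\tag{3.6}$$

Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$, and take $\phi=\chi u$. The difference $\phi^{(m)}-\chi u^{(m)}$ involves only derivatives of $u$ of order less than $m$, so its norm is at most $C\ell^{m+1}$. Also $\|\phi\|_m\le C\ell^{m+1/2}$. Hence (3.3) and (3.4) give

$$2^{-2m-1}\mathcal E(r/2)\le C\ell^{m+1/2}\ell^{m+1}+C(\delta^{1/2}+\delta)\ell^{m+1/2}\le C\ell^{2m+3/2}.$$

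For small $\ell$ we conclude that $\mathcal E(r/2)\le\ell^{2m+1}$.

By induction, (3.6) holds for all $r\in\mathcal R$. Its right sides are at most $1$ when $\ell$ is small, and this is (3.2). □

**COROLLARY 3.2.** *Let $E\psi(\varepsilon)=0$ and $EV^2<\infty$. Suppose that $w_0n|J|\le\#J\le w_1n|J|$ for all intervals $J\subset[0,1]$ with $|J|\ge\delta s$. Let (3.1) and (iii) hold, with $y\le\eta$ and*

$$\Gamma\le\tfrac12w_0\min\{\Psi(y),-\Psi(-y)\}.$$

*Let $\mathcal A$ be the event that, for some $r\in\mathcal R$ and one of the three sequences*

$$X_i=\psi(\varepsilon_i),\qquad X_i=A_i(y)-\Psi(y),\qquad X_i=A_i(-y)-\Psi(-y),\tag{3.7}$$

*some partial sum of the $X_i$ over the ordered knots of $I(t,r)$ exceeds $\delta n\Gamma r/2$ in absolute value. Then (3.2) holds outside $\mathcal A$, and*

$$P(\mathcal A)\le\frac{48\,w_1EV^2}{\delta^2ns\Gamma^2}.$$

**PROOF.** Outside $\mathcal A$, every sum of the $X_i$ over a subinterval of $I(t,r)$ is at most $\delta n\Gamma r$ in absolute value. This gives (ii). It also gives (i), since $2n\Gamma|J|-\delta n\Gamma r\ge n\Gamma|J|$ when $|J|\ge\delta r$. There are at most $2w_1nr$ knots in $I(t,r)$, and $EX_i^2\le EV^2$. Apply Kolmogorov's inequality and sum over $r$. □

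We next show that the limit equation has at most one solution in the class suggested by (3.2). Call a function $U$ on $\mathbb R$ *admissible* if it is locally in $W_2^m$ and

$$\int_{-R}^R\{U^{(m)}\}^2=O(R^{2m+1})\qquad(R\to\infty).$$

By Taylor's formula, this implies $\sup_{[-R,R]}|U|=O(R^{2m})$.

**THEOREM 3.3.** *Let $w>0$ be a constant. If $U_1,U_2$ are admissible and the distributions $(-1)^mU_j^{(2m)}+wg(U_j)$, $j=1,2$, coincide, then $U_1=U_2$.*

**PROOF.** Put $\Delta=U_1-U_2$ and

$$Q(R)=\int_{-R}^R\big[\{\Delta^{(m)}\}^2+w\{g(U_1)-g(U_2)\}\Delta\big].$$

This function is nonnegative, nondecreasing and of at most polynomial growth. Since $g$ is strictly increasing, it suffices to show that $Q\equiv0$. Suppose not.

Let $\|\cdot\|$ be the norm of $L^2[-2R,2R]$. Test the difference of the two equations against $\chi(x/2R)\Delta(x)$, with $\chi$ as in the proof of Theorem 3.1. The standard interpolation inequality for intermediate derivatives then gives, for every $\omega>0$,

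$$Q(R)\le C\|\Delta^{(m)}\|\sum_{p<m}R^{p-m}\|\Delta^{(p)}\|\le\omega Q(2R)+C_\omega R^{-2m}\|\Delta\|^2 .$$

If $\alpha\le1$, then $g'\ge cM^{\alpha-1}$ almost everywhere on $[-M,M]$. Taking $M=CR^{2m}$, we get $R^{-2m}\|\Delta\|^2\le CR^{-2m\alpha}Q(2R)$ for large $R$.

If $\alpha>1$, then $\{g(U_1)-g(U_2)\}\Delta\ge c|\Delta|^{1+\alpha}$. Since $\Delta^2\le1+|\Delta|^{1+\alpha}$, we get $\|\Delta\|^2\le4R+CQ(2R)$.

In both cases $R^{-2m}\|\Delta\|^2=o(Q(2R))$. Therefore $Q(R)/Q(2R)\to0$, which contradicts polynomial growth. □

## 4. Limit distributions

From now on Assumptions 1 to 3 are in force, and $w_0=\frac12\min w$, $w_1=2\max w$. For $t\in[0,1]$ put

$$u_n(x)=u_{n,t}(x)=e(t+hx)/a,\qquad x_i=(t_i-t)/h.$$

Suprema and integrals involving $u_n$ are restricted to $t+hx\in[0,1]$. To regard $u_n$ as an element of $C^{m-1}(\mathbb R)$, with the topology of locally uniform convergence, we continue it by its Taylor polynomials at the two ends. The following lemma restates Corollary 3.2 in these units.

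**LEMMA 4.1.** *For all large $n$ the following holds. Let $t\in[0,1]$, $G>0$, $1\le R\le1/h$, $H=GR^{2m}$ and $y=\min(\delta Ha,\eta)$. Suppose that*

$$Ga^\alpha\le\tfrac12w_0\min\{\Psi(y),-\Psi(-y)\},\tag{4.1}$$

*and that, with $P_r$ as in Theorem 3.1,*

$$(h^{2m}/a)^2\int_{I(t,r)}(\theta^{(m)}-P_r)^2\le\delta G^2r^{2m+1}\qquad\text{for all } r=2^kRh<2.\tag{4.2}$$

*Then, outside the event $\mathcal A$, for all $R'=2^kR<2/h$ and $p<m$,*

$$\sup_{|x|\le R'}|u_n^{(p)}|\le GR'^{\,2m-p},\qquad\int_{|x|\le R'}\{u_n^{(m)}\}^2\le G^2R'^{\,2m+1}.\tag{4.3}$$

*The threshold defining $\mathcal A$ at radius $2^kRh$ is $\delta bGR2^k/2$, and $P(\mathcal A)\le C\nu_n^2/(RG^2)$.*

**PROOF.** Take $\Gamma=Ga^\alpha$ and $s=Rh$ in Corollary 3.2, and use $2\lambda a=a^\alpha h^{2m}$. □

**THEOREM 4.2.** *Let Assumptions 1 to 3 hold, let $\theta\in W_2^m$, and fix $t\in(0,1)$. Assume one of the following:*

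*(a) $h^m=O(a)$, and $r^{-1}\int_{t-r}^{t+r}\{\theta^{(m)}-\theta^{(m)}(t)\}^2\to0$ as $r\downarrow0$. In this case put $\beta=0$.*

*(b) $\theta$ has $2m$ continuous derivatives near $t$, and $h^{2m}/a\to\mu<\infty$. In this case put $\beta=(-1)^{m+1}\mu\theta^{(2m)}(t)$.*

*Let $W$ be a two-sided standard Brownian motion. Then, almost surely, the equation*

$$(-1)^mU^{(2m)}+w(t)g(U)=\beta+\nu\sigma w(t)^{1/2}W'\tag{4.4}$$

*has exactly one admissible solution $U$ in the sense of distributions. The process $U$ is stationary, and $u_n\to U$ in law in $C^{m-1}(\mathbb R)$. At distinct points $t$ the convergence is joint, with independent limits.*

**REMARK.** The condition on $\theta$ in (a) holds at almost every $t$, by Lebesgue's differentiation theorem.

**PROOF.** *Tightness.* We first check that, for some constant $B$ and all large $n$, the left side of (4.2) can be made at most $Br^{2m+1}$ for all $r\in[h,2]$. For $r$ below a fixed small $r_0$, take $P_r=\theta^{(m)}(t)$ in case (a), and note that $(h^{2m}/a)^2\le Ch^{2m}\le Cr^{2m}$. In case (b), take the Taylor polynomial of $\theta^{(m)}$ at $t$ of degree $m-1$. For $r\ge r_0$ take $P_r=0$, and note that $h^{2m}/a$ is bounded.

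Given $G\ge(B/\delta)^{1/2}$, choose $R\ge1$ with

$$\tfrac12w_0\min(c_+,c_-)(\delta GR^{2m})^\alpha>G.$$

Then (4.1) holds for large $n$, by (1.4). So (4.3) holds with probability at least $1-C/G^2$.

Bounded subsets of $W_2^m$ on a compact interval are relatively compact in $C^{m-1}$. Hence $(u_n)$ is tight. The integral in (4.3) is lower semicontinuous on $C^{m-1}$, so every limit in law satisfies the second bound in (4.3), for all $R'=2^kR$, with probability at least $1-C/G^2$. Letting $G\to\infty$ shows that every limit is almost surely admissible.

*The limit equation.* Let $Z_n$ be the right continuous step function with $Z_n(0)=0$ and jumps $\psi(\varepsilon_i)/b$ at the points $x_i$. By Assumption 3 and Donsker's theorem, $Z_n$ converges in law to $Z=\nu\sigma w(t)^{1/2}W$. For $\phi\in C_c^\infty(\mathbb R)$ and large $n$, equation (2.1) reads

$$(-1)^m\int u_n\phi^{(2m)}+\frac{h^m}{a}\int\theta^{(m)}(t+hx)\phi^{(m)}(x)\,dx+\frac1b\sum\hat A_i\phi(x_i)=-\int Z_n\phi'.\tag{4.5}$$

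The second term tends to $-\beta\int\phi$. To see this, subtract the constant $\theta^{(m)}(t)$ in case (a), and integrate by parts in case (b).

For the third term we claim that

$$\frac1b\sum\hat A_i\phi(x_i)-w(t)\int g(u_n)\phi\to0\quad\text{in probability}.\tag{4.6}$$

We may suppose that $\phi\ge0$. As $y\to0$ from either side, $|A_1(y)|$ decreases to a limit whose mean is $\lim|\Psi(y)|=0$. Since $|A_1(y)|\le V_1$, it follows that $EA_1(y)^2\to0$. Now fix a real $y$ and a bounded interval $J$. Then

$$\frac1b\sum_{x_i\in J}A_i(ay)\phi(x_i)\to w(t)g(y)\int_J\phi\quad\text{in probability}.\tag{4.7}$$

Indeed, the mean converges to the right side by (1.4) and Assumption 3, and the variance is at most $C\nu_n^2EA_1(ay)^2$.

By (4.3), with probability as close to one as we wish, $u_n$ is bounded and Hölder continuous of order $\frac12$, with fixed constants, on an interval containing the support of $\phi$. Given $\omega>0$, cut this interval into finitely many nonrandom pieces so short that $u_n$ then oscillates by less than $\omega$ on each. On each piece we have $y^-<u_n<y^+$, where $y^-$ and $y^+$ are multiples of $\omega$, at most $3\omega$ apart, drawn from a fixed finite set. For the $x_i$ in that piece, (2.2) gives

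$$A_i(ay^-)\le\hat A_i\le A_i(ay^+).$$

Apply (4.7) to the finitely many pairs $(J,y)$, and let $\omega\to0$. Since $g$ is uniformly continuous on compact sets, (4.6) follows.

By (4.5) and (4.6), every limit point $(U,Z)$ of $(u_n,Z_n)$ satisfies (4.4) almost surely against a countable dense family of test functions, and hence against all of them. In particular an admissible solution exists. It is unique by Theorem 3.3.

*Identification.* We use the argument of Yamada and Watanabe (1971). Realize two limit points on one probability space, with the same $Z$ and with first components that are conditionally independent given $Z$. By Theorem 3.3 the first components are equal. Taking the two limit points to be the same shows that $U=S(Z)$ for a measurable map $S$. Taking them arbitrary shows that the limit law is unique. Thus

$$(u_n,Z_n)\to(S(Z),Z)\quad\text{in law}.\tag{4.8}$$

A translate of $U$ is the admissible solution for the translated noise, so $U$ is stationary. Finally, on compact sets the processes $Z_n$ at distinct points $t$ eventually involve disjoint sets of errors. Their limits are therefore independent, and (4.8) gives the last assertion. □

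In the regular case write $\gamma=c_+=c_-=\Psi'(0)$. Following Cox (1983), let $\tilde\theta$ be the linear spline that minimizes

$$\frac{\gamma}{2n}\sum\{\tilde z_i-\xi(t_i)\}^2+\lambda\int_0^1\{\xi^{(m)}\}^2,\qquad \tilde z_i=\theta(t_i)+\psi(\varepsilon_i)/\gamma .$$

Also put $k_m=(2\pi)^{-1}\int_{\mathbb R}(1+x^{2m})^{-2}dx$.

**COROLLARY 4.3.** *In the regular case, under the hypotheses of Theorem 4.2, $\hat\theta(t)-\tilde\theta(t)=o_p(a)$. Moreover $\{\hat\theta(t)-\theta(t)\}/a$ is asymptotically normal, with mean $\beta/\{\gamma w(t)\}$ and variance*

$$\nu^2\sigma^2k_m\gamma^{1/2m-2}w(t)^{1/2m-1}.$$

**PROOF.** The function $\tilde\theta$ is itself an *M*-type spline, with loss $\gamma x^2/2$ and errors $\psi(\varepsilon_i)/\gamma$. It satisfies Assumption 1 with the same $g$, and it has the same $Z_n$. By (4.8), the two rescaled errors converge jointly to $(S(Z),S(Z))$, so their difference tends to $0$ in probability.

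Equation (4.4) is solved by the stationary Gaussian process with mean $\beta/\{\gamma w(t)\}$ and spectral density $\nu^2\sigma^2w(t)/[2\pi\{\gamma w(t)+x^{2m}\}^2]$, obtained by filtering $W'$. Its $m$th derivative has finite variance, so it is admissible by the ergodic theorem. Integrating the spectral density gives the variance. □

**REMARK.** Here $h=(2\lambda)^{1/2m}$. With $a=(nh)^{-1/2}$, the conditions on $\lambda$ in case (b) are $nh\to\infty$ and $nh^{4m+1}\to\mu^2$. Thus the corollary applies from the least squares limit up to the order of $\lambda$ that balances pointwise bias and variance.

## 5. The average squared error

Convergence at almost every point does not by itself control $d_n^2$, because a few large scores can displace the spline a long way on short intervals. The following exponent measures this effect:

$$\kappa=\kappa(q)=\frac{4m+1-q}{q(4m-1)},\qquad 2\le q\le4m+1.$$

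It decreases from $\frac12$ to $0$. Let $U_t$ denote the solution of (4.4) with $\beta=0$.

**THEOREM 5.1.** *Let Assumptions 1 to 3 hold, with $h^m=O(a)$. Let $\theta\in W_2^m$, with $\theta^{(m)}$ bounded if $\alpha<1$. Suppose that $EV^q<\infty$, where either*

*(a) $q=4m+1$; or*

*(b) $\alpha\ge1$, $2\le q<4m+1$, and $\liminf nh/n^\kappa>0$.*

*Then*

$$a^{-2}d_n^2(\hat\theta,\theta)\to\int_0^1E\{U_t(0)^2\}\,w(t)\,dt\quad\text{in probability}.$$

*The limit is finite, and it is positive if and only if $\nu\sigma>0$. In the regular case we also have $d_n^2(\hat\theta,\tilde\theta)=o_p(a^2)$.*

The proof needs a uniform integrability property of

$$M_n(t)=\max_{p<m}\ \sup_{|x|\le1}|u_{n,t}^{(p)}(x)|.$$

We use the following form of the inequality of Fuk and Nagaev (1971). If $X_1,X_2,\dots$ are finitely many independent variables with mean zero and $\sum EX_i^2\le B$, then for $x>0$ and $j\ge1$,

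$$P\Big(\max_l|X_1+\dots+X_l|>x,\ \max_i|X_i|\le x/j\Big)\le2(3jB/x^2)^j.\tag{5.1}$$

This is the maximal form of Bennett's (1962) inequality, applied to $\min(\pm X_i,x/j)$.

**LEMMA 5.2.** *Under the hypotheses of Theorem 5.1, there are events $\Omega_n$ with $P(\Omega_n)\to1$ such that*

$$\lim_{H_0\to\infty}\limsup_n E\Big[1_{\Omega_n}\int_0^1\{M_n(t)^2-H_0^2\}_+\,dt\Big]=0.$$

**PROOF.** The expectation equals

$$\int_0^1\int_{H_0}^\infty2H\,P(\Omega_n\cap\{M_n(t)>H\})\,dH\,dt.\tag{5.2}$$

We bound the probability by Lemma 4.1, with parameters depending on $H\ge1$. Let $L=a^{-\alpha}$ if $\alpha\ge1$, and $L=1$ if $\alpha<1$. Put

$$G=c_0\min(H,L),\qquad R=(H/G)^{1/2m}.$$

For $y=\min(\delta Ha,\eta)$, assumption (1.4) and the monotonicity of $\Psi$ give

$$\min\{\Psi(y),-\Psi(-y)\}\ge c\min(H^\alpha a^\alpha,1)\ge ca^\alpha\min(H,L).$$

So (4.1) holds if $c_0\in(0,1]$ is small enough. We have $1\le R\le1/h$ for $1\le H\le H_n=c_0Lh^{-2m}$, and (4.3) implies $M_n(t)\le H$.

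*The bias condition.* With $P_r=0$, condition (4.2) follows from

$$(h^m/a)^2\,r^{-1}\int_{I(t,r)}\{\theta^{(m)}\}^2\le\delta\,4^{km}GH,\qquad r=2^kRh.\tag{5.3}$$

If $\alpha<1$, the left side is bounded, so (5.3) holds for all $t$ once $H$ exceeds a constant.

If $\alpha\ge1$ and $H\ge L$, the left side is at most $Ch^{2m-1}a^{-2}$, while $GH\ge c_0a^{-2}$. So (5.3) holds for all $t$ when $n$ is large.

If $\alpha\ge1$ and $H<L$, then $R=R_1=c_0^{-1/2m}$ and $GH=c_0H^2$. In this case (5.3) holds whenever $Q_n(t)\le cH^2$, where

$$Q_n(t)=\sum_{k\ge0}4^{-km}(2^kR_1h)^{-1}\int_{I(t,2^kR_1h)}\{\theta^{(m)}\}^2 .$$

The function $Q_n$ is the convolution of the fixed integrable function $\{\theta^{(m)}\}^2$ with a nonnegative kernel of mass less than $3$. Hence the family $(Q_n)$ is uniformly integrable. The pairs $(t,H)$ that violate (5.3) therefore contribute at most $\int_0^1(Q_n/c-H_0^2)_+\,dt$ to (5.2), and this tends to $0$ as $H_0\to\infty$, uniformly in $n$.

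*The events $\Omega_n$.* Since $EV^q<\infty$, there are $\tau_n=o(n^{1/q})$ with $nP(V>\tau_n)\to0$. Let

$$\Omega_n=\Big\{\max_iV_i\le\tau_n\Big\}\cap\Big\{\sup_tM_n(t)\le H_n\Big\}.$$

Lemma 4.1 with $H=H_n$ has $Rh=1$, so a single application covers all of $[0,1]$. It shows that the second event fails with probability at most $C\nu_n^2h$. Thus $P(\Omega_n)\to1$, and only $H\le H_n$ contributes to (5.2).

*The noise.* Let $H\le H_n$ and let (5.3) hold. If $M_n(t)>H$, then for some $k$ and one of the sequences (3.7), a partial sum of at most $CNR2^k$ terms exceeds $\pi_k=\delta bGR2^k/2$ in absolute value.

By (5.1) with $j=6m$, the probability that this happens while all the terms satisfy $|X_i|\le\pi_k/6m$ is at most

$$C\{\nu_n^2/(G^2R2^k)\}^{6m}\le C2^{-k}H^{-3}.$$

Here we used $G\ge c_0$, which gives $G^2R\ge cH^{1/2m}$. These events contribute at most $C/H_0$ to (5.2).

Otherwise some term exceeds $\pi_k/6m$ in absolute value. Since $|X_i|\le V_i+EV$ and $b\to\infty$, on $\Omega_n$ we then have $cbGR2^k<V_i\le\tau_n$. Summed over $i$ and $k$, the probability of this is at most

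$$\sum_kCNR2^k\,P(cbGR2^k<V\le\tau_n)\le\frac{CN}{bG}\,E[V;\ cbGR<V\le\tau_n].$$

We multiply by $2H$ and integrate in $H$, using Fubini's theorem.

On the range $H\le L$ we have $G=c_0H$ and $R=R_1$, so the restriction on $V$ forces $H<CV/b$. The integral is at most $C\nu_n^2E[V^2;V>cb]$, which tends to $0$.

On the range $H>L$ we have $G=c_0L$, so the restriction forces $H<CL(V/bL)^{2m}$. The integral is at most

$$C\nu_n^2\,(bL)^{1-4m}\,E[V^{4m+1};\ V\le\tau_n].$$

In case (a) this tends to $0$ because $bL\to\infty$. In case (b) we have $bL=N$, and it is at most

$$CN^{1-4m}\tau_n^{4m+1-q}=o\{(n^\kappa/N)^{4m-1}\}=o(1).\qquad\square$$

**PROOF OF THEOREM 5.1.** Let

$$T_n(t)=\frac1{2N}\sum_{t_i\in I(t,h)}\{e(t_i)/a\}^2,$$

so that $T_n(t)\le CM_n(t)^2$. By Theorem 4.2(a) and Assumption 3, for almost every $t$ the variable $T_n(t)$ converges in law to

$$T(t)=\tfrac12w(t)\int_{-1}^1U_t(x)^2\,dx .$$

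For almost every pair of points the convergence is joint, with independent limits. So for fixed $K$, bounded convergence shows that the mean of $\int_0^1\min(T_n,K)\,dt$ tends to $\int_0^1E\min(T,K)\,dt$ and that its variance tends to $0$. By Lemma 5.2,

$$\lim_{K\to\infty}\limsup_nE\Big[1_{\Omega_n}\int_0^1(T_n-K)_+\,dt\Big]=0.$$

It follows that $\int_0^1ET\,dt$ is finite and that $\int_0^1T_n\,dt$ converges to it in probability. By stationarity, $ET(t)=w(t)EU_t(0)^2$.

In $\int_0^1T_n\,dt$, the term $n^{-1}\{e(t_i)/a\}^2$ has weight $|I(t_i,h)|/2h$. This weight is at least $\frac12$, and it equals $1$ unless $t_i$ is within $h$ of an endpoint. Hence

$$0\le a^{-2}d_n^2(\hat\theta,\theta)-\int_0^1T_n\le2\int_{[0,2h]\cup[1-2h,1]}T_n\le8hK+2\int_0^1(T_n-K)_+ .$$

The difference therefore tends to $0$ in probability, which proves the convergence. If $\nu\sigma=0$, then $U_t=0$ by uniqueness. If $\nu\sigma>0$, the zero function does not solve (4.4), so $EU_t(0)^2>0$ by stationarity.

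In the regular case, repeat the argument with $\hat\theta-\tilde\theta$ in place of $e$. Lemma 5.2 applies to both splines, and the proof of Corollary 4.3 shows that now $T_n(t)\to0$ in probability for almost every $t$. □

Let $\Lambda$ be the limit in Theorem 5.1 when $\nu=1$. It depends only on $m,g,\sigma,w$, and it is positive if $\sigma>0$. It is finite, as one sees by applying the theorem with $\theta=0$, knots at the quantiles of $w$, $a=n^{-m/(2m\alpha+1)}$ and $2\lambda=a^{1+\alpha}$.

**COROLLARY 5.3.** *Let $\lambda\to0$ and $n\lambda^{1/2m}\to\infty$, and define $h$ by (2.3) with $a=\max(v,\lambda^{1/(1+\alpha)})$. Let Assumptions 1 and 3 hold, together with the condition on $\theta$ and either (a) or (b) of Theorem 5.1. Then*

$$d_n^2(\hat\theta,\theta)=\{\Lambda+o_p(1)\}v^2+o_p(\lambda^{2/(1+\alpha)}).$$

*In the regular case $v^2=n^{-1}(2\lambda)^{-1/2m}$ and $\Lambda=\sigma^2k_m\gamma^{1/2m-2}\int_0^1w^{1/2m}$.*

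**PROOF.** We have $a\to0$, $h^{2m}\le2a^2$ and $\nu_n\le1$. It suffices to consider subsequences along which $\nu_n$ converges.

If the limit is $0$, then $v=o(a)$ and eventually $a=\lambda^{1/(1+\alpha)}$, and Theorem 5.1 gives $d_n^2=o_p(a^2)$. If the limit is positive, then $a/v$ is bounded, and we apply Theorem 5.1 with $v$ in place of $a$. This changes $h$ by a bounded factor, which does not affect the hypotheses. The value of $\Lambda$ in the regular case comes from Corollary 4.3. □

**REMARKS.** (1) The corollary contains Theorem 5.1 of Cox (1983). By Taylor's formula, his assumptions on $\psi$ give the regular case of Assumption 1 with $\gamma=E\psi'(\varepsilon)$. He also requires $D_n=\int_0^1|F_n(t)-t|\,dt=o(\lambda^{5/4m})=o(h^{5/2})$. Since $\sup|F_n(t)-t|\le(2D_n)^{1/2}$, Assumption 3 holds with $w=1$. Since $D_n\ge c/n$, we have $nh^2\to\infty$, so (b) holds with $q=2$.

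(2) If $\psi$ is bounded, then (a) holds whatever the tails of the errors.

(3) The quantities $v^2$ and $\lambda^{2/(1+\alpha)}$ balance when $\lambda$ is of order $n^{-m(1+\alpha)/(2m\alpha+1)}$. For such $\lambda$, and $\sigma>0$, the error $d_n^2$ is of exact order $n^{-2m/(2m\alpha+1)}$ in probability.

The last result of this section shows that condition (b) is sharp in the regular case, even for the cruder conclusion (1.3).

**THEOREM 5.4.** *Let $2\le q<4m+1$, $t_i=i/n$, $\theta=0$ and $h=(2\lambda)^{1/2m}$. Suppose that $nh\to\infty$ and $\liminf nh/n^\kappa=0$. Then there are a convex $\rho$ and an error law, satisfying the regular case of Assumption 1 and $EV^q<\infty$, such that along a subsequence*

$$d_n^2(\hat\theta,\theta)\big/\{\lambda+(nh)^{-1}\}\to\infty\quad\text{in probability}.$$

**PROOF.** Let $\psi(x)=\max(x,-1)$ for $x\le1$ and $\psi(x)=1+\log x$ for $x>1$. Choose increasing $n_k\ge100^k$ such that $N=nh\le2^{-k}n^\kappa$ at $n=n_k$. Put

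$$p_k=k/n_k,\qquad Y_k=(n_k/k^3)^{1/q}.$$

Then $n_k^{1/2q}\le Y_k\le n_k^{1/2}$. Let $\varepsilon=\exp(Y_k-1)$, so that $\psi(\varepsilon)=Y_k$, with probability $p_k$. Place the remaining mass at the point of $[-\frac12,0)$ that makes $E\psi(\varepsilon)=0$; this is possible because $\sum p_kY_k<\frac14$. We have $\sum p_kY_k^q=\sum k^{-2}<\infty$. Since $\psi$ is Lipschitz, and continuously differentiable on $(-1,\infty)$, it follows that $EV^q<\infty$ and $\Psi'(0)=E\psi'(\varepsilon)>0$.

Let $n=n_k$ and $Y=Y_k$. As $N\le n^{1/2}$, we have $\lambda N\to0$, so it suffices to show that $Nd_n^2\to\infty$. With probability tending to one, $\psi(\varepsilon_j)=Y$ for some $t_j\in[\frac14,\frac34]$. If $\hat\theta(t_j)\ge\varepsilon_j/2$, then $d_n^2\ge\exp(2Y-2)/4n$, which tends to infinity. Otherwise, in the notation of the proof of Proposition 2.1, $\hat\psi_j\ge Y-\log2$. In any case $\hat\psi_i\ge-1$ for all $i$.

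Let $\mathcal B$ be the cardinal B-spline of degree $2m-1$ supported on $[-m,m]$. Then $0\le\mathcal B\le1$, and $\mathcal B\ge b_m>0$ on $[-\frac12,0]$. Put $l=\lfloor b_mY/8m\rfloor$ and $r=l/n$. For each integer $i'\in[0,l/2]$, use the test function $\phi(\tau)=\mathcal B((\tau-t_{j+i'})/r)$, which is supported in $(0,1)$ for large $k$. We obtain

$$2n\lambda\int\hat\theta^{(m)}\phi^{(m)}=\sum\hat\psi_i\phi(t_i)\ge b_m(Y-\log2)-2ml\ge l .$$

Up to sign, the integral is $r^{1-2m}$ times the difference of order $2m$ of $\hat\theta$ at the knots $t_{j+i'+\iota l}$, $-m\le\iota\le m$. So at one of these knots

$$|\hat\theta|\ge c\,l\,r^{2m-1}/(n\lambda)\ge c(l/N)^{2m}.$$

Different values of $i'$ give disjoint sets of knots. Therefore

$$Nd_n^2\ge\frac{c\,l^{4m+1}}{nN^{4m-1}}\ge c\,k^{-3(4m+1)/q}\,(n^\kappa/N)^{4m-1}\to\infty.\qquad\square$$

**REMARK.** Along the same subsequence, Corollary 4.3 shows that $N^{1/2}\hat\theta(t)$ is asymptotically normal at every $t\in(0,1)$. The pointwise theory thus holds on a strictly larger range of $\lambda$ than the bound (1.3).

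## 6. Estimates of derivatives

Theorem 4.2 already gives the limit law of $h^p\{\hat\theta^{(p)}(t)-\theta^{(p)}(t)\}/a$ for $p<m$. The integrated error is also determined by (4.4), with no periodicity or boundary conditions on $\theta$.

**THEOREM 6.1.** *Under the hypotheses of Theorem 5.1, for $0\le p<m$,*

$$h^{2p}a^{-2}\int_0^1\{\hat\theta^{(p)}-\theta^{(p)}\}^2\to\int_0^1E\{U_t^{(p)}(0)^2\}\,dt\quad\text{in probability}.$$

*The limit is finite, and it is positive if and only if $\nu\sigma>0$.*

**PROOF.** Repeat the proof of Theorem 5.1 with $T_n(t)=\frac12\int_{|x|\le1}\{u_{n,t}^{(p)}\}^2$. This is at most $M_n(t)^2$, and for almost every $t$ it converges in law to $\frac12\int_{-1}^1\{U_t^{(p)}\}^2$.

If $EU_t^{(p)}(0)^2=0$, then by stationarity $U_t$ is almost surely a polynomial. The left side of (4.4) is then a continuous function, which is impossible when $\nu\sigma>0$. □

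**REMARK.** For $\lambda$ of order $n^{-m(1+\alpha)/(2m\alpha+1)}$ and $\sigma>0$, the integrated squared error of $\hat\theta^{(p)}$ is of exact order $n^{-2(m-p)/(2m\alpha+1)}$ in probability. In the regular case the upper bound of this order is due to Kalogridis (2020) and, for periodic splines and a smaller range of $p$, to Cox (1983).
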